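# When Learning Stabilizes Inference: (Non-)Convergence of Predictive Coding Training at Large Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks (PCNs) compute and learn by gradient descent on a single energy. With frozen weights, the inference step size γ must in general shrink as the weights grow. We show that this restriction can disappear when nodes and weights are updated together on a fixed batch.

Consider a PCN of any depth with a smooth bounded activation such as tanh. Suppose that its output layer also receives fixed signals that are linearly independent across the training examples; for one example, a bias suffices. For every γ ∈ (0,2), and for weight step sizes below an explicit bound that does not involve the weights, every orbit with bounded weights converges exponentially to zero energy. Boundedness is automatic for one hidden layer. At any depth, it holds on any given bounded set of initial states for suitable layerwise step sizes. It also holds for all initial states if oversized weights are halved, which then happens only finitely often.

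Without fixed signals, we prove convergence for sufficiently wide networks with one hidden layer, at any initial gain, on datasets with a positive definite feature kernel. Some hypothesis of this kind is needed: a bias-free three-node PCN with a suitable increasing activation has attracting invariant curves in its training stage.

## 1. Introduction

Predictive coding networks (PCNs) originate in models of the cortex (Rao & Ballard, 1999) and are studied as a local alternative to backpropagation (Whittington & Bogacz, 2017; Song et al., 2020). Their nodes and their weights descend the same energy, a sum of squared prediction errors. The node updates are called *inference*. We study the training scheme in which nodes and weights move at every time step, also called incremental predictive coding (Salvatori et al., 2024).

Frieder & Lukasiewicz (2022) treated PCNs as discrete dynamical systems and stressed that convergence of the underlying gradient flow does not settle the matter at a fixed step size. Their results for the prediction stage, where the weights are frozen and the output is free, require small weights and initializations. Their training result concerns three nodes, one example and small initializations. They left three questions open:

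1. Does training converge for general architectures?
2. Are there non-convergent examples in the training stage, as they hypothesized?
3. What happens at γ = 1, the step size needed for equivalence with backpropagation?

Later analyses rest on a decrease of the energy (Millidge et al., 2022; Mali et al., 2024) or on incremental expectation-maximization (Salvatori et al., 2024). At a fixed γ, however, large weights make inference unstable, and the energy increases.

Convergence despite such instability is studied for ordinary gradient descent under the names *catapult* (Lewkowycz et al., 2020) and *self-stabilization* (Damian et al., 2023). The closest rigorous results hold near a manifold of minima, either around flattest minima (MacDonald et al., 2025; MacDonald & Vidal, 2026) or at the stability threshold with a simple top eigenvalue (Gan, 2026). Berthier (2026) treats several critical eigenvalues perturbatively. These results do not control an orbit that starts far from the minima.

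Our contributions are as follows.

- We find a *lexicographic* Lyapunov function for PCNs whose output layer receives linearly independent fixed signals. For smooth bounded activations and admissible weight step sizes, we prove that orbits with bounded weights converge exponentially, at every depth and every γ ∈ (0,2). We establish boundedness in three settings (Theorem 3.1). The interval (0,2) cannot be enlarged.
- Under additional conditions on the activation and the fixed signals, we show that the learned network almost surely has a locally stable prediction stage on its training inputs, including at γ = 1 (Corollary 3.2).
- For one hidden layer, we replace the fixed signals by large width and a positive definite feature kernel (Theorem 4.1).
- We confirm the hypothesis of Frieder and Lukasiewicz in their own three-node training system, by a Neimark–Sacker bifurcation of a two-cycle. Adding one bias to this example makes every orbit converge (Theorem 5.1).

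To our knowledge, these are the first convergence theorems for PCN training in which γ need not shrink with the weights.

The main body explains the mechanism on a small example, states the results and constructs the counterexample. The appendices contain the convergence proofs, which go through a general theorem on triangular least-squares problems (Theorem B.5).

## 2. Dynamical Systems Perspective

Take the three-node network of Frieder & Lukasiewicz (2022), with input $s$, hidden node $v$, label $q$ and weights $\alpha,\beta$. Add an output bias $b$, fed by a constant $\psi\ne0$. The errors are
$$e_1=v-\alpha f(s),\qquad e_2=q-\beta f(v)-b\psi .$$
Writing $x^+$ for the next value of $x$ and $\Delta x=x^+-x$, one training step is
$$
\begin{aligned}
v^+&=v-\gamma\,(e_1-\beta f'(v)e_2), & \alpha^+&=\alpha+\eta f(s)e_1,\\
\beta^+&=\beta+\eta f(v)e_2, & b^+&=b+\eta\psi e_2 .
\end{aligned}\tag{1}
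$$
With frozen weights, a state of zero energy has multiplier $1-\gamma(1+\beta^2f'(v)^2)$. It is unstable when $|\beta f'(v)|$ is large.

Now let the weights move, and consider
$$V_2=\frac{\beta^2+(b-q/\psi)^2}{\eta},\qquad V_1=\frac{v^2}{\gamma}+\frac{\alpha^2}{\eta}.$$
Whatever $v$ does,
$$\Delta V_2=-\big(2-\eta f(v)^2-\eta\psi^2\big)e_2^2 .$$
This is the classical identity for the least-mean-squares rule of Widrow & Hoff (1960). The new observation is that a hidden node, taken together with its incoming weights, obeys the same identity whenever the errors above it vanish:
$$e_2=0\quad\Longrightarrow\quad \Delta V_1=-\big(2-\gamma-\eta f(s)^2\big)e_1^2 .$$
If both brackets are positive, then $(V_2,V_1)$ strictly decreases in lexicographic order at every state of positive energy. Neither bracket contains a weight.

We now fix the general model, numbering the layers upwards from the input. There are $n$ examples, stored as columns. Let $S$ be the matrix of input activities, $X_1,\dots,X_{L-1}$ the hidden nodes, and $X_L=Y$ the labels, where $L\ge2$. Layer $l$ receives
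$$\Phi_1=S,\qquad \Phi_l=\begin{pmatrix}f(X_{l-1})\\ \Psi_l\end{pmatrix}\quad(2\le l\le L).$$
The matrix $\Psi_l$ of *fixed signals* is constant and may be empty. A row of ones gives biases, and $\Psi_l=S$ gives a skip connection from the input. The errors and the energy are
$$E_l=X_l-W_l\Phi_l,\qquad F=\tfrac12\sum_{l=1}^L|E_l|^2 .$$
Let $\hat W_{l+1}$ be the part of $W_{l+1}$ that multiplies $f(X_l)$. The feedback to layer $l$ is $U_l=f'(X_l)\odot(\hat W_{l+1}^\top E_{l+1})$. Training is simultaneous gradient descent:
$$X_l^+=X_l-\gamma(E_l-U_l)\quad(l<L),\qquad W_l^+=W_l+\eta_lE_l\Phi_l^\top\quad(l\le L).\tag{2}$$
If $F=0$, the feedforward network with these weights maps every training input to its label.

## 3. Phase Space Analysis and Convergence for Training

We use three assumptions. The suprema below are taken over all node values.

- **(A1)** $f$ is smooth, and $f,f',f''$ are bounded.
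- **(A2)** $\Psi_L$ has rank $n$.
- **(A3)** All step sizes are positive, $\gamma+\eta_l\sup\|\Phi_l\|^2<2$ for $l<L$, and $\eta_L\sup\|\Phi_L\|^2<2$.

For one example, (A2) asks only for an output bias. For linearly independent inputs, a skip connection to the output suffices. Assumption (A3) can be met for every $\gamma\in(0,2)$, with one common weight step size.

**Theorem 3.1 (Training-stage convergence).** *Assume (A1)–(A3). In each of the following cases, nodes and weights converge exponentially to a state with $F=0$.*

*(a) The weights remain bounded along the orbit of (2).*

*(b) There is one hidden layer. The initial state is arbitrary.*

*(c) For some $R>0$, after each step of (2), every $W_l$ with $l<L$ is halved until $|W_l|\le R$. The depth, $R$ and the initial state are arbitrary. In this case only finitely many halvings occur.*

*(d) The initial state lies in a given bounded set $\mathcal B$, and $\eta_l=\eta_L\,\delta^{2^L-2^l}$ with $0<\delta<\delta_0$. Here $\delta_0>0$ depends only on $\mathcal B,\gamma,\eta_L$, the network and the data. The depth is arbitrary, and no halving is used.*

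The proof is in Appendices B–D. The lexicographic decrease from Section 2 extends to all depths and excludes nontrivial periodic orbits at once. It does not by itself give convergence, because small errors in an upper layer can keep increasing the functions attached to lower layers. An orbit might creep along the manifold $\{F=0\}$, burst away from it, and return indefinitely.

We therefore examine the lexicographically least accumulation point $p$. Near $p$ we construct an almost conserved quantity that prevents creeping, however many eigenvalues lie at the stability threshold. Repeated departures from $p$ would then produce a true orbit emanating from $p$, and hence a smaller accumulation point.

Training can also repair the prediction stage.

**Corollary 3.2 (Stability of the learned network).** *In addition to (A1)–(A3), let $f$ be analytic and $\gamma\in[1,2)$. Suppose that $S$ and all $\Psi_l$ have rank $n$, and that $\eta_L\Psi_L^\top\Psi_L\succ\gamma I$. Outside a Lebesgue null set of initial states, every limit given by Theorem 3.1 has the following property. With its weights frozen and the output released, inference with step size $\gamma$ has a locally asymptotically stable fixed point at each training input, and its output is the label.*

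For one nonzero input, these conditions can be met by a tanh network with biases whose output bias is fed by a large enough constant.

**Remark 3.3 (Sharpness).** If $\gamma+\eta_1\|S\|^2>2$, the first diagonal block of the matrix $K$ of Appendix B has an eigenvalue above 2. Every zero-energy state is then linearly unstable. For $S\neq0$, this always happens when $\gamma\ge2$.

## 4. Wide Networks

Under (A2), the fixed signals alone could fit the labels, so Theorem 3.1 is a statement about stability. In a wide network, the hidden layer can take over the role of these signals, even though its nodes oscillate.

**Theorem 4.1 (Convergence without fixed signals).** *Let $L=2$, let $\Psi_2$ be empty, and assume (A1). Fix $S$, $Y$, $\gamma\in(0,2)$ and $\lambda,R,\theta>0$ with $\theta n\sup f^2<2$. There are $m_0$ and $C$ such that the following holds for every hidden width $m\ge m_0$, with $\eta_1=\eta_2=\theta/m$. If initially*
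$$f(W_1S)^\top f(W_1S)\succeq\lambda mI,\qquad |W_2|\le R,\qquad |E_1|\le R\sqrt m,$$
*then the orbit of (2) converges exponentially to a state with $F=0$, and $\sum_tF_t\le Cm$.*

For example, draw the rows $w$ of $W_1$ independently from a standard Gaussian. Draw the entries of $W_2$ independently from $\mathcal N(0,g^2/m)$, and initialize the nodes by a forward pass. Suppose that the kernel $\mathbb E[f(wS)^\top f(wS)]$ is positive definite, as is usual in the theory of wide networks (Du et al., 2019). By the law of large numbers, the hypotheses hold for suitable $\lambda$ and $R$ with probability tending to one.

The gain $g$ is arbitrary. At large width, the initial prediction stage at an input $s$ is unstable once $\gamma(1+g^2\,\mathbb Ef'(ws)^2)>2$. Thus the theorem covers networks whose inference is initially far beyond its stability limit. The proof is in Appendix C.

## 5. Non-Convergence

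Frieder & Lukasiewicz (2022, Section 5) attribute non-convergence in the prediction stage to a Neimark–Sacker bifurcation of the fixed point. That mechanism cannot occur there: the Jacobian of gradient descent is symmetric, so its eigenvalues are real. A product of two symmetric matrices can have non-real eigenvalues, so we look at a two-cycle instead.

We use the Neimark–Sacker theorem in the following form (Kuznetsov, 2004, Chapters 4 and 5). Let a smooth family of maps have a fixed point with simple multipliers $\mu,\bar\mu$ that leave the unit disc with nonzero speed at the parameter value $\kappa=0$. Suppose that the other multipliers lie inside the disc and that $\mu^k\ne1$ for $1\le k\le4$. Let $c_1$ be the coefficient of $\zeta^2\bar\zeta$ in the normal form on the center manifold. If $\operatorname{Re}(\bar\mu c_1)<0$, then an attracting closed invariant curve exists for small $\kappa>0$.

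**Theorem 5.1 (Invariant curves in training).** *There are a strictly increasing $f$ satisfying (A1), one training example, and step sizes $\gamma,\eta\in(0,1)$ satisfying (A3), with the following properties. Without the bias, system (1) has an attracting pair of disjoint closed curves that it exchanges, so a nonempty open set of orbits does not converge. With a bias fed by $\psi=\frac12$, every orbit converges.*

*Proof.* First take $\gamma=\eta=q=1$. Choose $f$ satisfying (A1), with $f'>0$, $|f|\le1.1$ and
$$f(\pm1)=\pm1,\qquad f'(\pm1)=\tfrac13,\qquad f''(1)=\tfrac7{36},\qquad f''(-1)=\tfrac{83}{36}.$$
The third and fourth derivatives at $\pm1$ can be prescribed freely. Choose $s\in(-1,1)$ with $f(s)^2=\frac12$. Introduce a small parameter $\kappa$ by adding $\kappa(v-1)^2/4$ to $f$ near $1$, with a cutoff supported away from $s$ and $-1$.

With $a=\alpha f(s)$, the bias-free system is
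$$v^+=a+\beta f'(v)(1-\beta f(v)),\qquad a^+=\tfrac12(v+a),\qquad \beta^+=\beta+f(v)(1-\beta f(v)).$$
It exchanges $z=(1,-\frac13,-1)$ and $-z$. Its Jacobians at these points are
$$M_i=\begin{pmatrix}k_i&1&1\\ \frac12&\frac12&0\\ 1&0&0\end{pmatrix},\qquad k_1=-\tfrac12-\kappa,\quad k_2=\tfrac92 .$$
The characteristic polynomial of $M_2M_1$ is
$$\mu^3-\big(1-\tfrac92\kappa\big)\mu^2+\big(\tfrac{19}{16}-\tfrac78\kappa\big)\mu-\tfrac14 .$$
At $\kappa=0$, it equals $(\mu-\frac14)(\mu^2-\frac34\mu+1)$. The complex roots have modulus one and real part $\frac38$, so there is no resonance of order at most four. Implicit differentiation of the real root $\nu$ gives $\nu'(0)=-\frac1{14}$. Since $|\mu|^2=1/(4\nu)$, we obtain $\operatorname{Re}(\bar\mu\mu')=\frac17>0$.

It remains to arrange the sign of $\operatorname{Re}(\bar\mu c_1)$. Let $\xi$ and $\xi^*$ be right and left eigenvectors for $\mu$ with $\xi^*\xi=1$, and let $\mathbf e$ be the first basis vector. Then $\mu'=-\xi_1\,\xi^*M_2\mathbf e$, and in particular $\xi_1\ne0$.

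Increase $f^{(4)}(1)$ by $\Lambda$. The linear and quadratic parts of the second iterate at $z$ do not change, and its cubic part gains $-\frac\Lambda3(v-1)^3M_2\mathbf e$. Substituting $v-1=\xi_1\zeta+\bar\xi_1\bar\zeta$ and applying $\xi^*$ shows that $c_1$ gains
$$-\Lambda|\xi_1|^2\xi_1\,\xi^*M_2\mathbf e=\Lambda|\xi_1|^2\mu'.$$
So $\operatorname{Re}(\bar\mu c_1)$ gains $\Lambda|\xi_1|^2/7$, and it is negative for sufficiently negative $\Lambda$.

The second iterate therefore has an attracting invariant curve near $z$ for small $\kappa>0$. Its image lies near $-z$. The bifurcation is nondegenerate, so it persists, at a nearby value of $\kappa$, when $\gamma$ and $\eta$ are slightly below one.

Finally, $\gamma+\eta f(s)^2<\frac32$ and $\eta(\sup f^2+\frac14)<2$. Hence Theorem 3.1(b) applies to the system with the bias. ∎

## 6. Conclusion

Stability of inference at frozen weights is not necessary for training to converge. Under the hypotheses above, plasticity removes the instability, and the threshold for the inference step size is 2 regardless of the weights. The counterexample shows that a single bias can decide between global convergence and persistent oscillation.

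Several restrictions remain. With two or more hidden layers, equal weight step sizes and no halving, we have not excluded unbounded weights. The step sizes in Theorem 3.1(d) are far too small for practical use, and all our exponential rates depend on the orbit. We do not cover deep networks without (A2), changing mini-batches, or nonsmooth activations.

# Appendices

## A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\dagger$ for the pseudoinverse, and $\partial_w$ for the derivative in direction $w$. Positive constants $a$ and $C$ may change from line to line. A sequence *converges exponentially* to $p$ if $|u_t-p|\le C\rho^t$ for some $\rho<1$.

## B. Triangular Systems

**Definition B.1 (Triangular system).** Let $u=(u_1,\dots,u_L)$, with blocks in finite-dimensional Euclidean spaces. Let
$$e_l(u)=A_l(u_1,\dots,u_{l-1})\,u_l,$$
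where the matrices $A_l$ are smooth functions satisfying $0\prec A_lA_l^\top\prec2I$. Put $e=(e_1,\dots,e_L)$, $J=De$ and $K=JJ^\top$. The associated *triangular system* is gradient descent on $\frac12|e|^2$:
$$T(u)=u-J(u)^\top e(u).$$

No bound on the derivatives of the $A_l$ is imposed, so $\|K\|$ can be arbitrarily large.

**Proposition B.2 (PCNs are triangular systems).** *Under (A1)–(A3), an affine change of coordinates turns (2) into a triangular system with $e_l=E_l$.*

*Proof.* By (A2), the matrix $W^*=(0,\;Y\Psi_L^\dagger)$ satisfies $W^*\Phi_L=Y$ at every state. Set
$$u_l=\big(X_l/\sqrt\gamma,\;W_l/\sqrt{\eta_l}\big)\quad(l<L),\qquad u_L=(W_L-W^*)/\sqrt{\eta_L}.$$
Then (2) becomes $u^+=u-\nabla F(u)$, and $E_l$ is linear in $u_l$ with coefficients depending only on lower blocks. For $l<L$, the operator $A_lA_l^\top$ is right multiplication by $\gamma I+\eta_l\Phi_l^\top\Phi_l$. For $l=L$, it is right multiplication by $\eta_L\Phi_L^\top\Phi_L$. By (A2) and (A3), these matrices have spectrum in $(0,2)$. ∎

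Let $V(u)=(|u_L|,\dots,|u_1|)$, ordered lexicographically.

**Lemma B.3 (Lexicographic decrease).** *If $e_k(u)=0$ for all $k>l$, then $T$ fixes the blocks $u_k$ with $k>l$, and*
$$\Delta|u_l|^2=-\langle e_l,(2I-A_lA_l^\top)e_l\rangle .$$
*In particular, $V(Tu)<V(u)$ unless $e(u)=0$, in which case $Tu=u$.*

*Proof.* The matrix $J$ is block lower triangular with diagonal blocks $A_k$. Hence $(J^\top e)_k=0$ for $k>l$, and $(J^\top e)_l=A_l^\top e_l$. Expand $|u_l-A_l^\top e_l|^2$ and use $A_lu_l=e_l$. For the last claim, take the largest $l$ with $e_l\ne0$. ∎

At a zero $p$ of $e$, define the *critical space* $\mathcal C=\ker(K(p)-2I)$ and the quadratic forms
$$b_d(c)=\big\langle c,\;D^2e(p)[d,J(p)^\top c]\big\rangle=\tfrac12\langle c,(\partial_dK)(p)\,c\rangle .\tag{3}$$
They depend linearly on the direction $d$.

**Lemma B.4 (A direction that moves all critical eigenvalues).** *At every zero $p$ of $e$, the map $J(p)$ is onto, and there is $d\in\ker J(p)$ such that $b_d$ is positive definite on $\mathcal C$.*

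*Proof.* All derivatives are taken at $p$. The diagonal blocks of $J$ are onto, so $J$ is onto. Since $A_lp_l=0$, there is a vector $d^l\in\ker J$ with $d^l_k=0$ for $k<l$ and $d^l_l=p_l$. Its higher blocks are found by forward substitution.

Let $\mathcal C_l=\{c\in\mathcal C:c_k=0\text{ for }k>l\}$. Take $c\in\mathcal C_l$ and put $w=J^\top c$. Then $w_l=A_l^\top c_l$, and block $l$ of the equation $Jw=2c$ reads
$$(\partial_wA_l)p_l+A_lA_l^\top c_l=2c_l .$$
Moreover, $D^2e_k[d^l,w]=0$ for $k<l$, and $D^2e_l[d^l,w]=(\partial_wA_l)p_l$. Therefore
$$b_{d^l}(c)=\langle c_l,(2I-A_lA_l^\top)c_l\rangle\qquad(c\in\mathcal C_l).$$
This is nonnegative on $\mathcal C_l$ and positive on $\mathcal C_l\setminus\mathcal C_{l-1}$.

We now induct on $l$, starting from $\mathcal C_0=\{0\}$. Suppose that $b_d$ is positive definite on $\mathcal C_{l-1}$. The unit vectors of $\mathcal C_l$ with $b_d\le0$ form a compact set on which $b_{d^l}>0$. Hence $b_{d+Md^l}$ is positive definite on $\mathcal C_l$ for large $M$. ∎

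To cover halving, fix $\rho>0$. Call a step from $u$ to $u'$ a *cut* if $|u'_l|\le|(Tu)_l|$ for all $l$ and $|u'|^2\le|Tu|^2-\rho$.

**Theorem B.5 (Convergence of triangular systems).** *Let $(u_t)$ be a bounded sequence in which every step is either an application of $T$ or a cut. Then there are finitely many cuts, and $u_t$ converges exponentially to a zero of $e$.*

*Proof.* The set $\Omega$ of accumulation points is nonempty and compact. Minimizing the entries of $V$ successively gives a point $p\in\Omega$ with least $V$.

Suppose that cuts occur at times $t_k\to\infty$ with $u_{t_k}\to p$. An accumulation point $q$ of $(u_{t_k+1})$ then satisfies $V(q)<V(Tp)\le V(p)$, which is impossible. So, at late times, no cut starts in a certain neighborhood of $p$. It follows that $Tp\in\Omega$. By minimality and Lemma B.3, $e(p)=0$.

By Lemma B.4, Theorem D.1 applies at $p$. Let $r_0$ and $h$ be as in that theorem. Take any sufficiently small closed ball $\mathcal N$ around $p$, so that late cuts do not start in $\mathcal N$, and both $\mathcal N$ and $T(\mathcal N)$ lie within distance $r_0$ of $p$.

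Suppose that the sequence leaves $\mathcal N$ infinitely often. Choose $t_k\to\infty$ with $u_{t_k}\to p$, and let $t_k'$ be the first later time outside $\mathcal N$. Since $Tp=p$, we have $t_k'-t_k\to\infty$. Along a diagonal subsequence, the limits
$$q_j=\lim_k u_{t_k'-j}\in\Omega\qquad(j\ge0)$$
exist. They satisfy $Tq_{j+1}=q_j$ and $q_0\ne p$. Applying Theorem D.1 on $[t_k,t_k'-j]$ and letting $k\to\infty$ gives
$$|q_j-p|^2+\sum_{i\ge j}|h(q_i)|^2\le C|h(q_j)|^2 .$$
The case $j=0$ shows that $h(q_i)\to0$. The general case then shows that $q_j\to p$.

Since $q_0\neq p$, there is a largest $l$ such that $e_l(q_j)\ne0$ for some $j\ge1$. By Lemma B.3, the blocks above $l$ are constant along this orbit, so they agree with those of $p$. The norm of block $l$ is nonincreasing in forward time and drops at least once. Thus $V(q_0)<V(p)$, a contradiction.

The sequence therefore eventually stays in every small ball around $p$. So it converges to $p$, and the cuts stop. Theorem D.1 gives the exponential rate. ∎

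## C. General Convergence Proofs for Training

We use the coordinates of Proposition B.2 and write $E=(E_1,\dots,E_L)$. By Lemma B.3 with $l=L$ and by (A3), every orbit, with or without halving, satisfies
$$\sup_t|W_{L,t}|<\infty,\qquad \sum_t|E_{L,t}|^2\le C|u_{L,0}|^2 .\tag{4}$$

**Lemma C.1 (Bounded weights give bounded nodes).** *As long as the weights are bounded, so are the nodes, with a bound independent of time and of the weight step sizes.*

*Proof.* The error $E_L$ is bounded. If $E_{l+1}$ is bounded, then
$$X_l^+=(1-\gamma)X_l+\gamma(W_l\Phi_l+U_l)$$
is a contraction with bounded forcing. So $X_l$ and $E_l$ are bounded. Proceed downwards in $l$. ∎

**Lemma C.2 (Summation by parts).** *Suppose that vectors $E_t$ and invertible matrices $K_t$, for $0\le t\le\tau$, satisfy*
$$K^{-1}=O(1),\quad \Delta K=O(|E|),\quad E^+=O(|E|),\quad \Delta E=-KE+O(|E|^2).$$
*Then $\zeta=K^{-1}E$ satisfies $\Delta\zeta=-E+O(|E|^2)$. If also $g=O(1)$ and $\Delta g=O(|E|)$, then*
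$$\sum_{t<\tau}\langle g_t,E_t\rangle=O\Big(\max_{t\le\tau}|E_t|+\sum_{t<\tau}|E_t|^2\Big).$$

*Proof.* We have $\zeta^+=K^{-1}E^++O(|E|^2)=\zeta-E+O(|E|^2)$. Hence $\Delta\langle g,\zeta\rangle=-\langle g,E\rangle+O(|E|^2)$. Sum over $t$. ∎

The hypotheses hold with $K=JJ^\top$ along any orbit segment of (2) with bounded weights. Indeed, by (A1), $J$ is bounded and Lipschitz on the convex set of states obeying the weight bound. Its diagonal blocks have bounded right inverses, so forward substitution bounds $K^{-1}$. These bounds are uniform as $\eta_1,\dots,\eta_{L-1}\to0$, because $A_lA_l^\top\succeq\gamma I$ for $l<L$.

### Proof of Theorem 3.1

**(a) and (c).** By (4) and Lemma C.1, the orbit is bounded. A step with halving is a cut with $\rho=3R^2/(4\max_l\eta_l)$. Apply Theorem B.5. (Kinghorn et al. (2022) used rescaling and capping of PCN weights empirically.)

**(b).** The first error obeys
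$$E_1^+=E_1\big((1-\gamma)I-\eta_1S^\top S\big)+\gamma U_1 .\tag{5}$$
The matrix in brackets has norm below one by (A3), and $U_1$ is square summable by (4). Hence $\sum_t|E_t|^2<\infty$. Lemma C.2 with constant $g$ bounds the partial sums of $\sum_tE_{1,t}$. Since $\Delta W_1=\eta_1E_1S^\top$, the weights are bounded, and (a) applies.

**(d).** For $\delta<1$, the step sizes increase with $l$ and satisfy
$$\eta_l^2=\delta^2\eta_1\eta_{l+1}\qquad(l<L).\tag{6}$$
Put $\epsilon=\eta_{L-1}$ and $\omega_t=\sum_{l<L}|W_{l,t}|^2$. Suppose that $\omega_t\le\omega_0+1$ for all $t<\tau$. By (4) and Lemma C.1, the nodes and weights up to time $\tau$ lie in a bounded set independent of $\delta$ and $\tau$. All constants below are also independent of $\delta$ and $\tau$. We will show that $\omega_\tau\le\omega_0+C\delta$. For small $\delta$, this closes the induction on $\tau$, and (a) applies.

Write $\sigma_l=\sum_{t<\tau}|E_{l,t}|^2$, $\sigma_{\ge l}=\sum_{k\ge l}\sigma_k$ and $\sigma=\sigma_{\ge1}$. We claim that, for every fixed smooth function $g$ of the nodes and weights,
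$$\sum_{t<\tau}\langle g,E_l\rangle=O\big(1+\sqrt{\sigma_{\ge l}\,\sigma}+\epsilon\sigma\big).\tag{7}$$

Let $\bar X_l$ and $\bar\Phi_l$ be the forward-pass values of the hidden nodes and of the $\Phi_l$. They are smooth functions of $W_1,\dots,W_{L-1}$. Put $r_l=X_l-\bar X_l$ for $l<L$, and $r_L=Y-W_L\bar\Phi_L$. Then $r_l=O(|E|)$.

Replacing the nodes by their forward-pass values inside $g$ changes the sum in (7) by $O(\sqrt{\sigma_l\sigma})$. So we may assume that $g$ depends only on the weights. Any smooth function of the weights has increments $O(|E_L|+\epsilon|E|)$.

Put $M_l=\gamma I$ for $l<L$, $M_L=\eta_L\bar\Phi_L^\top\bar\Phi_L$ and $U_L=0$. Taylor's formula and (2) give
$$E_lM_l=-\Delta r_l+\gamma U_l+\epsilon\Lambda_lE+O\big(|E_L||E|+\epsilon|E|^2\big).$$
Here $\epsilon\Lambda_lE$ is the first-order effect on $r_l$ of the updates of $W_1,\dots,W_{L-1}$. The linear map $\Lambda_l$ is bounded and Lipschitz in the state, uniformly in $\delta$, since $\eta_k/\epsilon\le1$ for $k<L$.

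Pair this identity with $gM_l^{-1}$, which is a smooth function of the weights, and sum over $t<\tau$. The terms on the right contribute as follows.

- Summation by parts bounds the first term by $O(1+\sqrt{\sigma_L\sigma}+\epsilon\sigma)$.
- The second vanishes for $l=L$. Otherwise it has the form $\sum_t\langle\tilde g,E_{l+1}\rangle$ with $\tilde g$ smooth and independent of $\delta$.
- The third is $O(\epsilon(1+\sigma))$ by Lemma C.2.
- The remainder is $O(\sqrt{\sigma_L\sigma}+\epsilon\sigma)$.

Downward induction on $l$ proves (7).

For $l<L$ and small $\delta$, expanding (2) gives
$$\Delta\Big(\frac{|X_l|^2}{\gamma}+\frac{|W_l|^2}{\eta_l}\Big)\le-a|E_l|^2+2\langle X_l,U_l\rangle+C|E_{l+1}||E|,$$
with $a=(2-\gamma)/2$. The middle term has the form $\langle g,E_{l+1}\rangle$. Multiply by $\eta_l$, sum over $t<\tau$ and $l<L$, and use (7):
$$\omega_\tau-\omega_0+a\sum_{l<L}\eta_l\sigma_l\le C\sum_{l<L}\eta_l\big(1+\sqrt{\sigma_{\ge l+1}\,\sigma}+\epsilon\sigma\big).$$
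Let $Q=\sum_{l\le L}\eta_l\sigma_l$. Then $\eta_1\sigma\le Q$ and $\eta_{l+1}\sigma_{\ge l+1}\le Q$. By (6), the right side is at most $C\delta(1+Q)$. By (4), $\sigma_L\le C$. For small $\delta$, the other terms of $Q$ are absorbed on the left, which gives $\omega_\tau\le\omega_0+C\delta$. ∎

### Proof of Corollary 3.2

We first show that $K(p)\preceq2I$ at the limit $p$, outside a null set of initial states. The argument follows Lee et al. (2016).

If $K(p)$ has an eigenvalue above 2, then the symmetric matrix $DT(p)=I-J^\top J$ has a nontrivial expanding subspace. Consider the cone of vectors whose expanding component is at least as long as the remaining component. In a small closed ball around $p$, the map $T$ keeps differences of points in this cone and expands them uniformly. So two distinct points whose orbits both stay in the ball cannot differ by an expanding vector. By Fubini's theorem, such points form a null set. The interiors of countably many such balls cover all the zeros $p$ in question.

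At $u=0$, we have $K=\operatorname{diag}(A_lA_l^\top)\succ I$, so $DT(0)$ is invertible. By analyticity, $\det DT\ne0$ almost everywhere. Preimages of null sets under $T$ are therefore null, and the same holds for the countably many halving maps. This proves the first claim.

Let $J_X$ be the derivative of $E$ with respect to all nodes $X_1,\dots,X_L$, including the released output. It is block triangular with identity blocks on the diagonal, hence invertible. With the diagonal blocks below acting by right multiplication,
$$K-\gamma J_XJ_X^\top=\operatorname{diag}\big(\eta_1\Phi_1^\top\Phi_1,\dots,\eta_{L-1}\Phi_{L-1}^\top\Phi_{L-1},\;\eta_L\Phi_L^\top\Phi_L-\gamma I\big)\succ0 .$$
Thus $0\prec\gamma J_XJ_X^\top\prec2I$ at $p$. The prediction-stage Jacobian $I-\gamma J_X^\top J_X$ has spectrum in $(-1,1)$. ∎

### Proof of Theorem 4.1

Put $\eta=\theta/m$ and $X=X_1$, and use the coordinates $u=(X/\sqrt\gamma,W_1/\sqrt\eta,W_2/\sqrt\eta)$. Then $u^+=u-J^\top E$. All constants are independent of $m$, which is taken large. Note that $\eta\|f(X)\|^2\le2-a_2$, where $a_2=2-\theta n\sup f^2>0$.

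*Step 1: induction hypothesis.* Suppose that, for all $t<\tau$,
$$|W_{2,t}|\le R+2,\qquad |W_{1,t}-W_{1,0}|\le m^{1/4}.\tag{8}$$
The update $W_2^+=W_2(I-\eta f(X)f(X)^\top)+\eta Yf(X)^\top$ gives $|W_2^+|\le|W_2|+O(m^{-1/2})$. So, up to and including time $\tau$, we have $|W_2|\le R+3$ and $E_2=O(\sqrt m)$. By (5), also $E_1=O(\sqrt m)$, and hence $|W_1-W_{1,0}|\le2m^{1/4}$. Equation (5) further gives constants $a_1,C_1>0$ with
$$\Delta|E_1|^2\le-a_1|E_1|^2+C_1|E_2|^2 .\tag{9}$$

On the ball $|A-W_{1,0}|\le3m^{1/4}$, the least singular value of $f(AS)$ is at least $\frac12\sqrt{\lambda m}$. On this ball, the interpolating readout
$$W^*(A)=Yf(AS)^\dagger$$
therefore has norm $O(m^{-1/2})$ and Lipschitz constant $O(1/m)$.

*Step 2: removing the first-order motion of $W_1$.* On $\{|W_2|\le R+3\}$, the Jacobian $J$ is bounded and Lipschitz, uniformly in $m$. This follows from (A1) and the inequality $|x\odot x'|\le|x||x'|$.

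Let $\bar J$ be $J$ evaluated with $W_1S$ in place of $X$. Then $\bar J=J+O(|E|)$ and $\Delta\bar J=O(|E|)$. The two diagonal blocks of $\bar J$ have Gram operators at least $\gamma I$ and $\frac14\theta\lambda I$, respectively. So Lemma C.2 applies with the matrices $\bar J\bar J^\top$. With the resulting $\zeta=(\zeta_1,\zeta_2)$, set
$$A=W_1+\eta\,\zeta_1S^\top .$$
Then $A-W_1=O(\eta|E|)$ and $\Delta A=O(\eta|E|^2)$.

*Step 3: a Lyapunov function.* Let $Z=W_2-W^*(A)$. Since $Y=W^*(A)f(AS)$ and $X-AS=O(|E|)$, we have
$$E_2=-Zf(X)+O(m^{-1/2}|E|),\qquad Z^+=Z+\eta E_2f(X)^\top+O(\eta|E|^2/m).$$
As $Z$ is bounded, it follows that
$$\Delta|Z|^2\le-a_2\eta|E_2|^2+Cm^{-1/2}\eta|E|^2 .$$
Choose $\mu>0$ with $\mu C_1\le a_2/2$ and $\mu\theta R^2\le1$. By (9), the function $\mathcal L=|Z|^2+\mu\eta|E_1|^2$ satisfies
$$\Delta\mathcal L\le-a\eta|E|^2,\qquad \mathcal L_0\le\big(R+O(m^{-1/2})\big)^2+1 .$$
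Hence $|W_{2,\tau}|\le R+1+O(m^{-1/2})$ and $\eta\sum_{t<\tau}|E_t|^2\le C$. Step 2 now gives $|W_{1,\tau}-W_{1,0}|\le C$. So (8) holds at time $\tau$, and therefore at all times. In particular, $\sum_tF_t\le Cm$.

The increments of $u-\bar J^\top\zeta$ are $O(|E|^2)$, and $\zeta\to0$. Thus $u_t$ converges to a point $p$ with $F(p)=0$, at which $J=\bar J$ is onto.

*Step 4: the rate.* Evaluate everything at $p$, and write $\Phi=f(X)$. Let $d$ be the direction that changes $W_2$ by $Z$ and fixes the other variables. Since $Z\Phi=0$, we have $d\in\ker J$.

For $c=(c_1,c_2)\in\mathcal C$, let $\dot\Phi=O(|c|)$ be the derivative of $\Phi$ along $J^\top c$. The second block of $Kc=2c$ reads $\eta c_2\Phi^\top\Phi-W_2\dot\Phi=2c_2$. Consequently,
$$b_d(c)=-\langle c_2,Z\dot\Phi\rangle\ge a_2|c_2|^2-Cm^{-1/2}|c|^2 .$$
The first diagonal block of $K$ is $\gamma I+O(1/m)$, so the first block of $Kc=2c$ gives $|c|\le C|c_2|$. Hence $b_d$ is positive definite on $\mathcal C$, and Theorem D.1 gives exponential convergence. ∎

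## D. A Local Theorem on Gradient Descent

The following theorem uses no triangular structure and allows any number of eigenvalues at or above the stability threshold. The interplay between oscillation and tangential drift behind it is the self-stabilization mechanism of Damian et al. (2023) and MacDonald et al. (2025). We need an estimate that is uniform in the length of the orbit segment.

**Theorem D.1 (No slow arrival or departure).** *Let $e$ be a smooth map between Euclidean spaces, and define $J$, $K$ and $T$ as in Definition B.1. Suppose that $e(p)=0$, that $J(p)$ is onto, and that for some $d\in\ker J(p)$ the form $b_d$ in (3) is positive definite on $\mathcal C=\ker(K(p)-2I)$. Let $h(u)$ be the component of $e(u)$ orthogonal to $\mathcal C$.*

*There are $r_0,C>0$ such that every orbit segment $u_i,\dots,u_j$ within distance $r_0$ of $p$ satisfies*
$$\max_{i\le t\le j}|u_t-p|^2+\sum_{t=i}^j|h(u_t)|^2\le C\Big(\min_{t\in\{i,j\}}|u_t-p|^2+|h(u_i)|^2+|h(u_j)|^2\Big).\tag{10}$$
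*In particular, every orbit that converges to $p$ does so exponentially.*

*Proof.* Translate so that $p=0$. Put $J_0=J(0)$, $K_0=K(0)$ and $B=D^2e(0)$. Decompose $e=c+h_-+h_+$ according to the eigenvalues of $K_0$ equal to 2, in $(0,2)$, and above 2. Then $h=h_-+h_+$ and $e=O(|u|)$. With $w=J(u)^\top e$, Taylor's formula gives
$$e^+=(I-K(u))e+\tfrac12B[w,w]+O(|u||e|^2).\tag{11}$$
We abbreviate $\mathcal R=|u||h||e|+|u|^2|e|^2$.

*Step 1: the hyperbolic part.* By (11), $h_\pm^+=(I-K_0)h_\pm+O(|u||e|)$. The matrix $I-K_0$ strictly contracts $h_-$ and strictly expands $h_+$. Hence
$$\Delta\big(|h_-|^2-|h_+|^2\big)\le-a|h|^2+C|u|^2|e|^2 .\tag{12}$$

*Step 2: the tangential part.* Let $P$ be the orthogonal projection onto $\ker J_0$. Put $G=J^\top K^{-1}$ and
$$y=P\big(u-G(u)e(u)\big).$$
We have $GKe=w$ and $PG(u)=O(|u|)$. So (11) gives
$$\Delta y=-P\big(G(u^+)-G(u)\big)e^++O(|u||e|^2)=P(\partial_wG)(0)\,e^++O(|u||e|^2).$$
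Since $PJ_0^\top=0$, we have $P(\partial_wG)(0)=P(\partial_wJ)(0)^\top K_0^{-1}$. Up to errors $O(|h|+|u||e|)$, the vector $w$ equals $w_c:=J_0^\top c$, and $K_0^{-1}e^+$ equals $-c/2$. Thus, for every $z\in\ker J_0$,
$$\langle z,\Delta y\rangle=-\tfrac12b_z(c)+O\big(|z|(|h||e|+|u||e|^2)\big).\tag{13}$$
Taking $z=y$ and using $\Delta y=O(|e|^2)$ yields
$$\Delta|y|^2=-b_y(c)+O(\mathcal R).\tag{14}$$

*Step 3: the critical part.* Define the cubic form $\chi(c)=\langle c,B[w_c,w_c]\rangle$. Projecting (11) onto $\mathcal C$ and using (3) gives
$$\Delta|c|^2=2\langle c,(\partial_uK)(0)c\rangle-\chi(c)+O(\mathcal R)=4b_u(c)-\chi(c)+O(\mathcal R).$$
Now $u=Pu+G(0)J_0u=y+\frac12w_c+O(|h|+|u|^2)$, and $b_{w_c}(c)=\chi(c)$. Hence
$$\Delta|c|^2=4b_y(c)+\chi(c)+O(\mathcal R).\tag{15}$$
Since $c^+=-c+O(|u||e|)$ and $\chi$ is cubic, we also have $\Delta\chi=-2\chi+O(\mathcal R)$. Combining this with (14) and (15), the function
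$$N=|y|^2+\tfrac14|c|^2+\tfrac18\chi(c)$$
satisfies
$$\Delta N=O(\mathcal R).\tag{16}$$
Near 0, $N$ is comparable to $|y|^2+|c|^2$, and $N+|h|^2$ is comparable to $|u|^2$.

*Step 4: summation.* On the given segment, put
$$r=\max_t|u_t|,\quad H=\sum_t|h(u_t)|^2,\quad \sigma=\sum_t|e(u_t)|^2,\quad H_0=|h(u_i)|^2+|h(u_j)|^2 .$$
Summing (12) gives $H\le C(H_0+r^2\sigma)$. Summing (13) with $z=d$, and using $b_d(c)\ge a|c|^2$, gives
$$\sigma-H\le C\big(r+\sqrt{H\sigma}+r\sigma\big).$$
For small $r_0$, this implies $\sigma\le C(r+H)$. Since $H_0\le Cr^2$, the two bounds together yield
$$H\le C(H_0+r^3)\le Cr^2,\qquad \sigma\le Cr .$$
Therefore $\sum_t\mathcal R\le r\sqrt{H\sigma}+r^2\sigma\le Cr^{5/2}$. By (16), $N$ varies by at most $Cr^{5/2}$ on the whole segment. It follows that
$$r^2+H\le C\big(\max_tN(u_t)+H\big)\le C\Big(\min_{t\in\{i,j\}}|u_t|^2+H_0+r^{5/2}\Big).$$
For small $r_0$, the last term is absorbed on the left. This proves (10).

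Finally, suppose that $u_t\to p$. Letting $j\to\infty$ in (10) gives, for all large $i$,
$$|u_i-p|^2+\sum_{t\ge i}|h(u_t)|^2\le C|h(u_i)|^2 .$$
The tail sums therefore shrink by a factor of at most $1-1/C$ at each step. So $|h(u_i)|$, and with it $|u_i-p|$, decays exponentially. ∎
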